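# Short Proofs for Network Models of Resource Allocation in Countermeasure Development

Claude

*Autonomous unpublished manuscript*

A defender with a limited budget must choose which countermeasures to develop, and how fast, against weapons whose arrival times are known. Golany, Kress, Penn, and Rothblum showed that, when damages add over weapons and only the best available countermeasure acts on each weapon, this choice is solved exactly by a system of coupled shortest-path problems. They also showed that the decision problem is NP-complete for a single weapon. We give short, self-contained proofs of both results in their model. Exactness follows from one pointwise comparison of step functions. Hardness follows from a Subset Sum reduction with one countermeasure per integer and no auxiliary countermeasures.

*Subject classifications:* countermeasures; constrained shortest path; computational complexity.

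## 1. Introduction

In an arms race, the worth of a countermeasure (CM) depends on when it arrives as well as on how well it works. A modest CM that is ready early may prevent more damage than an excellent one that is ready late, and a defender may want both. Golany, Kress, Penn, and Rothblum (2012), henceforth GKPR, modeled this tradeoff by paths in *feasible CM development schedule* (FCDS) graphs.

The main result of GKPR is their Proposition 4: a network program with side constraints yields an optimal development policy, even if different weapons rank the CMs differently. Its proof uses an opposite triangular inequality, a bijection between effective policies and paths, the effective parts of a general policy, and two maps between policies and families of paths that are not mutually inverse.

Their longest proof is that of their Lemma 2, which states that the constrained shortest-path problem on FCDS graphs is NP-complete. Adapting Wang and Crowcroft (1996), they encode $n$ sorted integers by $2n-1$ CMs, prune the graph with the triangular inequality, and bound two error sums. We know of no other proof of either result, so our comparisons are with these.

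A related line of work is geometric. Against one weapon, the damage averted by a set of CMs is the area of a union of rectangles with a common corner. Maximizing such an area with a prescribed number of rectangles is the planar hypervolume subset selection problem, which is polynomially solvable (Bringmann et al. 2014, Kuhn et al. 2016). Kuhn et al. also represent staircases by paths, and Bhore et al. (2026) approximate budgeted volume selection for several classes of objects.

Our reduction uses the fact that such rectangles barely overlap when their shapes differ greatly. This idea is old. It is familiar from Bohr's staircase in differentiation theory (see de Guzmán 1975), and it appears in the approximation scheme of Bringmann et al. (2017).

This paper makes three contributions:

- **(a)** It proves Proposition 4 of GKPR, for additive damage and arbitrary weapon arrival times, without any of the four devices listed above. Paths and policies are compared at each instant, before damage is accumulated.
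- **(b)** It obtains their Propositions 1–3, for consistent CMs and a monotone damage function, from the same comparison.
- **(c)** It proves their Lemma 2 with $n$ CMs, no sorting, no pruning, and a single estimate.

The models are those of GKPR. We also keep their closing step in the optimality proof, which compares two policies through the value of the program, and their use of geometrically spaced times and integer rounding in the reduction. The only external result needed is the NP-completeness of Subset Sum.

Section 2 sets out the model. Sections 3 and 4 treat consistent and inconsistent CMs, §5 gives two examples, and §6 concludes. The reduction is in the appendix.

## 2. Problem Formulation

The planning horizon is $[0,T]$. Weapon $w\in\mathcal W$ becomes operational at time $s_w\in[0,T]$. Its damage rate is $d_0^w$ if it is unopposed, and $d_m^w$ if it is opposed by CM $m\in\mathcal M$. All index sets are finite.

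A *project* $v=(m,k)$ develops CM $m$ at intensity $k$. It has completion time $t_v$, cost $c_v\ge0$, and rates $d_v^w\equiv d_m^w$. Let $U$ be the set of projects. We follow the conventions of GKPR (their §§3.1, 3.3, and 5.1) that projects finish within the horizon and that no CM increases damage:

$$0\le t_v\le T,\qquad 0\le d_v^w\le d_0^w .$$

GKPR also exclude ties among rates, among times, and among costs. Our optimality proofs do not need this as a standing assumption, and our hard instances satisfy it.

A *policy* is a set $\pi\subseteq U$ with at most one project for each CM. It is *feasible* if

$$\sum_{v\in\pi}c_v^h\le C^h\qquad\text{for }h=0,\dots,H. \tag{1}$$

Here $c_v^0=c_v$, and $C^0=C$ is the total budget. The basic model has $H=0$. With temporal budgets, a project also specifies one of finitely many starting times, and $c_v^h\ge0$ is its expenditure in period $h$. In either case, *every subset of a feasible policy is a feasible policy*.

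Introduce a symbol $O$, meaning "no CM," with $t_O=0$ and $d_O^w=d_0^w$. Only the best completed CM acts on a weapon. Under $\pi$, weapon $w$, if operational at time $t$, therefore has rate

$$r_\pi^w(t)\equiv\min\{d_v^w:\ v\in\pi\cup\{O\},\ t_v\le t\}. \tag{2}$$

The rates are combined by a function $F$ that is nondecreasing in each coordinate and has $F(0)=0$. Let $\chi_w(t)$ be 1 for $t\ge s_w$ and 0 otherwise. The damage under $\pi$ is

$$d(\pi)\equiv\int_0^T F\big((\chi_w(t)\,r_\pi^w(t))_{w\in\mathcal W}\big)\,dt. \tag{3}$$

A feasible policy is *optimal* if it minimizes (3) among feasible policies.

## 3. Consistent CMs

### 3.1. Single Weapon

Fix a weapon and drop its index. Its FCDS graph has vertex set $U\cup\{O,D\}$, where $t_D\equiv T$. The edges are

- $(O,D)$, and $(O,v)$ and $(v,D)$ for every $v\in U$;
- $(u,v)$ for all $u,v\in U$ with $t_u<t_v$ and $d_u>d_v$.

The graph is acyclic. Edge $e=(u,v)$ has length

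$$d_e\equiv d_u\big(\max\{t_v,s\}-\max\{t_u,s\}\big), \tag{4}$$

and it has cost $c_v$, where $c_D\equiv0$. A *path* will always run from $O$ to $D$. For a path $\sigma$, we write $V(\sigma)$ for its set of projects, $\ell(\sigma)$ for its length, and $c(\sigma)$ for its cost.

As $(u,v)$ ranges over the edges of $\sigma$, the possibly empty intervals $[t_u,t_v)$ partition $[0,T)$. Define $q_\sigma(t)\equiv d_u$ on $[t_u,t_v)$. Then (4) gives

$$\ell(\sigma)=\int_s^T q_\sigma(t)\,dt. \tag{5}$$

**LEMMA 1.** *Let $\pi\subseteq U$. Every path $\sigma$ with $V(\sigma)\subseteq\pi$ satisfies $q_\sigma\ge r_\pi$ on $[0,T)$, and some such path satisfies $q_\sigma=r_\pi$ on $[0,T)$.*

**PROOF.** If $(u,v)$ is an edge of $\sigma$ and $t\in[t_u,t_v)$, then $q_\sigma(t)=d_u$ is one of the numbers in the minimum (2). This proves the inequality.

The function $r_\pi$ is a nonincreasing step function, which we regard as equal to $d_0$ before time 0. Each time it drops, select a project of $\pi$ that finishes at that time and attains the new value. The selected projects have strictly increasing times and strictly decreasing rates. With $O$ and $D$ they therefore form a path $\sigma$, and $q_\sigma=r_\pi$. $\square$

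Selecting a policy thus amounts to selecting a path, as the propositions below make precise. The resulting path problem is hard.

**LEMMA 2** (GKPR, Lemma 2). *Given a single-weapon FCDS graph with rational data and positive rationals $C$ and $L$, it is NP-complete to decide whether some path has $c(\sigma)\le C$ and $\ell(\sigma)\le L$. This holds even with one intensity level, $s=0$, and no ties among the rates, among the times, or among the costs.*

The proof, which does not use Lemma 1, is in the appendix.

### 3.2. Multiple Weapons and Temporal Budget Constraints

The CMs are *consistent* if they can be indexed so that $d_0^w>d_1^w>\dots>d_{|\mathcal M|}^w$ for every $w$. All weapons then share one graph, and a path $\sigma$ has a step function $q_\sigma^w$ for each weapon. In this subsection, edge $e=(u,v)$ has length

$$d_e\equiv\int_{t_u}^{t_v}F\big((\chi_w(t)\,d_u^w)_{w\in\mathcal W}\big)\,dt. \tag{6}$$

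Evaluating the integral gives the edge lengths in §3 of GKPR. For one weapon, with $F$ the identity, it gives (4). By (6), $\ell(\sigma)$ is the integral (3) with $q_\sigma^w$ in place of $r_\pi^w$.

Along a path, later projects develop strictly better CMs. Hence $V(\sigma)$ is a policy, and it is *effective* in the terminology of GKPR. Their path problems, which charge each expenditure to the edge entering the project, all take the form

$$\min\{\ell(\sigma):\ \sigma\text{ is a path and }V(\sigma)\text{ satisfies (1)}\}. \tag{7}$$

**PROPOSITION 1** (GKPR, Propositions 1–3). *If the CMs are consistent and $\sigma^*$ solves (7), then $V(\sigma^*)$ is an optimal policy.*

**PROOF.** Let $\pi$ be a feasible policy. Lemma 1 gives a path $\sigma$ with $V(\sigma)\subseteq\pi$ and $q_\sigma^1=r_\pi^1$, and this path is feasible for (7). At each time the same available CM is best against every weapon, so $q_\sigma^w=r_\pi^w$ for all $w$. The inequality in Lemma 1, the monotonicity of $F$, and the optimality of $\sigma^*$ now give

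$$d(V(\sigma^*))\le\ell(\sigma^*)\le\ell(\sigma)=d(\pi).\qquad\square$$

## 4. Inconsistent CMs

We now let each weapon rank the CMs in its own way. As in §4 of GKPR, $F$ is the sum of its arguments, so that

$$d(\pi)=\sum_{w\in\mathcal W}\int_{s_w}^T r_\pi^w(t)\,dt. \tag{8}$$

### 4.1. The Multi-FCDS Graph

Let $G^w$ be the graph of §3.1 for weapon $w$, with edge lengths (4) and path lengths $\ell^w$. The *multi-FCDS graph* is the disjoint union of the $G^w$. Its edge set is $E$, and $v^w$ denotes the copy of vertex $v$ in $G^w$. For a vector $x=(x_e)_{e\in E}$, let $x^{\rm in}(v^w)$ and $x^{\rm out}(v^w)$ be the sums of $x_e$ over the edges entering and leaving $v^w$.

### 4.2. Network Optimization with Side Constraints

Consider the following program in binary variables $(x_e)_{e\in E}$ and $(y_v)_{v\in U}$:

$$
\begin{aligned}
\min\ \ &\sum_{e\in E}d_ex_e\\
\text{s.t.}\ \ &x^{\rm out}(O^w)=x^{\rm in}(D^w)=1,\quad x^{\rm in}(v^w)=x^{\rm out}(v^w) &&(v\in U,\ w\in\mathcal W),\\
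&x^{\rm in}(v^w)\le y_v\le\sum_{w'\in\mathcal W}x^{\rm in}(v^{w'}) &&(v\in U,\ w\in\mathcal W),\\
&\sum_{v\text{ develops }m}y_v\le1 &&(m\in\mathcal M),\\
&\sum_{v\in U}c_v^hy_v\le C^h &&(h=0,\dots,H).
\end{aligned}
\tag{9}
$$

In the basic model, this is program (32) of GKPR.

The first line of constraints says that $x$ selects one path $\sigma_w$ in each $G^w$. Indeed, a binary unit flow contains a path, and what remains is a circulation, which vanishes in an acyclic graph. The second line says that $y$ is the indicator of $\bigcup_wV(\sigma_w)$. The last two say that this union is a feasible policy. The objective is $\sum_w\ell^w(\sigma_w)$.

**PROPOSITION 2** (GKPR, Proposition 4). *Suppose that damage is additive, as in (8), with CMs that need not be consistent. If $(x^*,y^*)$ solves (9), then $\pi^*\equiv\{v:y_v^*=1\}$ is an optimal policy.*

**PROOF.** By the constraints, $\pi^*$ is a feasible policy that contains the projects of the paths $\sigma_w^*$ selected by $x^*$.

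Let $\pi$ be any feasible policy. For each $w$, Lemma 1 gives a path $\sigma_w$ in $G^w$ with $V(\sigma_w)\subseteq\pi$ and $q^w_{\sigma_w}=r_\pi^w$. The union of the $V(\sigma_w)$ is a subset of $\pi$, so these paths define a feasible solution of (9). By (5), (8), and the inequality in Lemma 1,

$$d(\pi^*)\le\sum_w\ell^w(\sigma_w^*)\le\sum_w\ell^w(\sigma_w)=d(\pi).\qquad\square$$

## 5. Numerical Examples

### 5.1. A Path Through a Dominated Project

To compare a path with a policy, GKPR regard the path's projects as a subset of the policy's undominated projects and then apply the triangular inequality (their (25)). This inclusion can fail.

Take two CMs with one intensity, $t_1=1$, $t_2=2$, and $T=3$. Let the rates of weapon 1 be $(d_0^1,d_1^1,d_2^1)=(3,1,2)$. Suppose that weapon 1 uses the path $(O,2,D)$ and a second weapon uses $(O,1,D)$. The resulting policy is $\{1,2\}$. Against weapon 1, project 2 is dominated by project 1, although it lies on that weapon's path.

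Their inequality (25) is nevertheless true. Lemma 1 yields it with no separate case, because it asks only that the path's projects belong to the policy.

### 5.2. An Instance of the Reduction

For the integers $(3,5,4)$ and target 9, the appendix constructs three CMs with completion times $0.9$, $0.99$, and $0.999$ in the horizon $[0,1]$. They lower the unopposed rate by $30$, $500$, and $4000$, respectively.

| CMs developed | 1 | 2 | 3 | 1, 3 | 1, 2 | 2, 3 | 1, 2, 3 |
|---|---|---|---|---|---|---|---|
| Cost | 3 | 5 | 4 | 7 | 8 | 9 | 12 |
| Damage averted | 3 | 5 | 4 | 6.97 | 7.7 | 8.5 | 11.2 |

The task is to avert damage of at least $8.1$ at a cost of at most 9. Only the choice corresponding to $5+4=9$ does so.

## 6. Concluding Remarks and Extensions

Both arguments have a simple geometric reading. A path is a staircase lying on or above the lower envelope of any policy that contains it, and that envelope is itself a path. The problem is hard because CMs acting on very different time scales avert damage almost independently, like items in a knapsack.

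Proposition 2 also covers temporal budgets, with each selected project charged once through $y$. The computational model in the appendix of GKPR instead sums period costs over the edges of all the weapon graphs (their (43)). We make no claim about that variant.

## Appendix

### Proof of Lemma 2

A path is a certificate that can be checked in polynomial time, so the problem is in NP.

We reduce from Subset Sum: given a set of distinct positive integers $a_1,\dots,a_n$ and a positive integer $b$, decide whether some subset sums to $b$. This problem is NP-complete (Cormen et al. 2009, Theorem 34.15).

Put $N=1+\max\{b,a_1,\dots,a_n\}$. Take $s=0$, $T=1$, $d_0=N^{n+1}$, and $n$ CMs with one intensity each, where

$$t_i=1-N^{-i},\qquad d_i=d_0-a_iN^i,\qquad c_i=a_i\qquad(i=1,\dots,n).$$

Set $C=b$ and $L=d_0-(1-1/N)\,b>0$. Each of these numbers has $O(n\log N)$ bits and is computable in polynomial time.

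The costs are distinct and the times increase strictly. Because $1\le a_i<N$, we also have $d_0>d_1>\dots>d_n>0$. So there are no ties, and every subset of the CMs is the project set of a path.

The time intervals of a path $\sigma$ have total length 1, so

$$d_0-\ell(\sigma)=\sum_{i\in V(\sigma)}a_iN^i\,(t_{i^+}-t_i),$$

where $i^+$ is the vertex that follows $i$ on $\sigma$. This vertex is a later CM or $D$, so $1-N^{-i-1}\le t_{i^+}\le1$. Hence $N^i(t_{i^+}-t_i)$ lies between $1-1/N$ and $1$, and

$$(1-1/N)\,c(\sigma)\ \le\ d_0-\ell(\sigma)\ \le\ c(\sigma). \tag{10}$$

If a subset sums to $b$, its path has cost $C$, and the left inequality in (10) gives $\ell(\sigma)\le L$. Conversely, if $c(\sigma)\le C$ and $\ell(\sigma)\le L$, the right inequality gives

$$b\ \ge\ c(\sigma)\ \ge\ d_0-L\ =\ b-b/N\ >\ b-1.$$

The integer $c(\sigma)=\sum_{i\in V(\sigma)}a_i$ therefore equals $b$. $\square$
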